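\documentclass[12pt,a4paper]{amsart}

\usepackage{amssymb,amsthm,amsmath}
\usepackage{enumerate}
\usepackage{hyperref}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}_2}
\newcommand{\N}{\mathbb{N}_0}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\COP}{\mathsf{COP}}
\newcommand{\IMP}{\mathsf{IMP}}

\title[Independence and complete dependence]{How hard is it to decide whether independence and complete dependence can be combined in a copula?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Suppose we are given a dimension $d$, a list of bivariate marginals required to be the product copula, and a list of bi- and trivariate marginals required to be completely dependent. We prove that deciding whether some $d$-dimensional copula meets these requirements is $\Sigma^1_1$-complete, where $d$ is part of the input. We also prove that the implication problem for conditional independence of real random variables with unrestricted, possibly singular, joint distribution is $\Pi^1_1$-complete. It therefore lies outside the arithmetical hierarchy, whose first level contains the corresponding problem for variables with finitely many values. Moreover, some list of requirements is met by a copula, but by no computable one.
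\end{abstract}

\maketitle

\section{Introduction}

In \cite{KST}, Kokol Bukov\v{s}ek, Stopar and Trutschnig asked how much dependence is compatible with independent $(d-1)$-dimensional marginals. For the metric $D_1$ the answer is extreme. If $X_1,X_2$ are independent and uniform on $[0,1]$ and $X_3=X_1+X_2 \bmod 1$, then any two of the three variables are independent and determine the third. Binary addition without carry gives a second such copula, supported on a Sierpinski tetrahedron \cite{DFT,GKZ}. Independence and complete dependence can thus coexist in overlapping marginals, and it is natural to ask which combinations of them are possible.

We formalize this as follows. An instance consists of a dimension $d$ and finitely many requirements on a random vector $(X_1,\ldots,X_d)$, each of one of the forms
\begin{equation}\label{eq:reduced}
\begin{gathered}
X_i \text{ and } X_j \text{ are independent},\\
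X_l \text{ is a function of } X_i, \qquad X_l \text{ is a function of } (X_i,X_j).
\end{gathered}
\end{equation}
Let $\COP$ be the set of instances met by at least one $d$-dimensional copula.

The question is closely tied to the implication problem for conditional independence, whose calculus goes back to Dawid \cite{Dawid}: do finitely many given conditional independence statements imply a further one? Let $\IMP$ be the set of those implications which hold for all real random variables. For discrete variables the implication problem has a long history. Unconditional statements admit a finite axiomatization \cite{GPP}, while conditional ones do not \cite{Stu92}. Li \cite{Li23} and, independently, K\"uhne and Yashfe \cite{KY} proved that the discrete problem is undecidable. For variables with finitely many values it belongs to $\Pi^0_1$, the first level of the arithmetical hierarchy, since one can search systematically for a counterexample \cite{AKNS}. Higher complexity is known for first-order sentences about independence with alternating quantifiers over random variables \cite{LiFO}, but an implication has no such alternation. These results do not determine the complexity of $\COP$ or $\IMP$. Indeed, rules which hold for all finitely-valued variables can fail for copulas already in dimension four (Example \ref{ex:four}).

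Our main result determines the exact complexity of both problems:
$$
\COP \text{ is } \Sigma^1_1\text{-complete} \qquad \text{and} \qquad \IMP \text{ is } \Pi^1_1\text{-complete}.
$$
Informally, the phrase `there exists a copula' cannot be replaced by any criterion that quantifies over integers only, however many quantifiers it uses. In particular, neither problem becomes decidable if all answers to the finitely-valued implication problem are supplied. It also follows that some instance is met by a copula, but by no copula whose values can be computed.

The proof starts from a converse to the construction in \cite{KST}: six suitably overlapping triples of the above kind force a compact abelian group with its Haar measure. For finite alphabets, the extraction of a group from such a configuration is due to Mat\'u\v{s} \cite{Mat}, and endomorphisms or automorphisms of the group are used to encode word problems in \cite{Her,KY,Li23}. We follow these works in that respect. The main new step is non-linear. Further requirements force a multiplication which turns the group into the ring of \emph{all} subsets of a countable set. This allows us to express that a search terminates from every starting point, and hence to encode the recurring domino problem of Harel \cite{Har}.

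Section 2 fixes the terminology and recalls what we need from computability theory. Section 3 contains the proofs, followed by an example and a remark on the scope of the results.

\section{Notation and Preliminaries}\label{sec:2}

We write $[d]=\{1,\ldots,d\}$, $\N=\{0,1,\ldots\}$, and $\bX_I=(X_i)_{i\in I}$. The field with two elements is denoted by $\F$. Random variables take values in standard Borel spaces. Since every such space is Borel isomorphic to a Borel subset of $\mathbb{R}$, this is no more general than using real variables. The distribution of $X$ is $\PP^X$, and identities between random variables, as well as the word `constant', are meant almost surely. A copula $A$ is identified with the distribution of a vector $\bX\sim A$ with uniform coordinates. For Polish groups, and for the Lusin--Souslin theorem that injective Borel maps have Borel inverses, we refer to \cite{Kec}.

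Independence is written $X\perp Y$, and conditional independence $X\perp Y\mid Z$. We write $X\preceq Y$ if $X$ is \emph{completely dependent} on $Y$, that is, if $X=f(Y)$ for a Borel map $f$. Thus $X\preceq\emptyset$ says that $X$ is constant. We write $X\equiv Y$ if $X\preceq Y$ and $Y\preceq X$. Fubini's theorem gives the cancellation rule
\begin{equation}\label{eq:cancel}
X\preceq (Y,Z) \ \text{ and } \ Z\perp (X,Y) \quad\Longrightarrow\quad X\preceq Y,
\end{equation}
since $X=f(Y,Z)$ then implies $X=f(Y,z)$ for $\PP^Z$-almost every $z$.

Compact groups are assumed to be metrizable. A random element of a compact group is called \emph{Haar} if its distribution is the Haar probability measure. We will repeatedly use the following form of \cite[Lemma 3.1]{KST}: if $Z$ is Haar on a compact abelian group $G$, if $W$ is $G$-valued, and if $Z\perp(W,Y)$, then $W+Z$ is Haar and independent of $(W,Y)$. A triple of random variables is called \emph{Latin} if its members are pairwise independent and each is completely dependent on the other two.

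A \emph{specification} is a finite list of requirements on variables $X_1,\ldots,X_d$, each of the form $\bX_I\perp\bX_J$ with $I\cap J=\emptyset$, or of the form $\bX_I\preceq\bX_J$. Mutual independence and the Latin property are conjunctions of such requirements. A solution is \emph{non-trivial} if $X_1$ is not constant. A specification is \emph{reduced} if all its requirements are as in (\ref{eq:reduced}), with distinct indices within each requirement. So $\COP$ is the set of reduced specifications solved by a copula.

An \emph{implication} consists of finitely many premises and one conclusion, each of the form $\bX_I\perp\bX_J\mid\bX_L$ with pairwise disjoint $I,J,L\subseteq[d]$. It belongs to $\IMP$ if every random vector in $\mathbb{R}^d$ which satisfies the premises satisfies the conclusion.

Finite objects are coded by integers. A condition is \emph{arithmetical} if it is built from computable relations using quantifiers over integers. A set of integers is $\Sigma^1_1$ if it has the form $\{n:\exists\, z\in\N^{\N}\ \varphi(n,z)\}$ with $\varphi$ arithmetical, and it is $\Pi^1_1$ if its complement is $\Sigma^1_1$. A set in one of these classes is \emph{complete} if every set in the class is its preimage under a computable map. A $\Sigma^1_1$-complete set is not $\Pi^1_1$, and in particular not arithmetical. Sets belonging to both classes are called \emph{hyperarithmetical}; see \cite{Mos}.

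An instance of the \emph{recurring domino problem} consists of a finite set $T$, relations $H,V\subseteq T^2$, and an element $t_0\in T$. A \emph{recurring tiling} is a map $\tau:\N^2\to T$ such that
$$
\big(\tau(i,j),\tau(i+1,j)\big)\in H, \qquad \big(\tau(i,j),\tau(i,j+1)\big)\in V
$$
for all $i,j$, and $\tau(i,0)=t_0$ for infinitely many $i$. Harel \cite{Har} proved that the set of instances admitting a recurring tiling is $\Sigma^1_1$-complete.

\section{Main results}

Our aim is to translate the recurring domino problem into a specification. We will successively teach specifications to express addition, linear maps and multiplication. The first lemma is a variant of the classical argument for idempotent measures, see \cite[Chapter III]{Par}.

\begin{lemma}\label{lem:coset}
Let $a,b$ be random elements of a Polish group $E$ such that $a$, $b$ and $ba$ are pairwise independent. Then there are a compact subgroup $G$ of $E$ and $a_0,b_0\in E$ such that $aa_0^{-1}$ and $b_0^{-1}b$ are Haar on $G$.
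\end{lemma}

\begin{proof}
The sets $G=\{g:\PP^{bg}=\PP^b\}$ and $G'=\{g:\PP^{ga}=\PP^a\}$ are closed subgroups. Choose a compact set $C$ with $\PP(b\in C)>\frac12$. Every $g\in G$ satisfies $Cg\cap C\neq\emptyset$, so $G\subseteq C^{-1}C$ is compact.

Conditioning on $a$ gives $\PP^{bx}=\PP^{ba}$ for $\PP^a$-almost every $x$. If $a_0$ is one such $x$, then $aa_0^{-1}\in G$ almost surely. In the same way we find $b_0$ with $b_0^{-1}b\in G'$. The distribution of $aa_0^{-1}$ is concentrated on $G$ and invariant under left multiplication by $G'$, whence $G'\subseteq G$. Symmetrically, $G\subseteq G'$. Both distributions are therefore invariant probability measures on $G$.
\end{proof}

A \emph{frame} is a family of seven variables $Y_J$, $\emptyset\neq J\subseteq\{1,2,3\}$, such that $Y_1,Y_2,Y_3$ are independent and $(Y_I,Y_J,Y_{I\cup J})$ is Latin whenever $I\cap J=\emptyset$. We drop braces and commas in the indices. Independent Haar variables $Y_1,Y_2,Y_3$ on a compact abelian group yield the frame $Y_J=\sum_{j\in J}Y_j$. Conversely, every frame contains such a group.

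\begin{proposition}\label{prop:frame}
For every frame there are a compact abelian group $G$ and independent Haar variables $\xi,\eta$ on $G$ with $Y_1\equiv\xi$, $Y_2\equiv\eta$ and $Y_{12}\equiv\xi+\eta$.
\end{proposition}

\begin{proof}
Consider first any Latin triple $(X,Y,Z)$, and write $Z=f(X,Y)$, $Y=g(X,Z)$, $X=h(Y,Z)$. Since $X\perp Y$ and $X\perp Z$, for almost every $x$ the map $f(x,\cdot)$ carries $\PP^Y$ to $\PP^Z$ and has $g(x,\cdot)$ as an inverse modulo null sets. In particular, the seven variables of a frame have isomorphic distributions, and we may assume that they all have the same distribution $\nu$.

Let $E$ be the group of $\nu$-preserving automorphisms modulo null sets. It is Polish in the weak topology. For a Latin triple in the frame, the class $\theta(x)\in E$ of $f(x,\cdot)$ depends measurably on $x$ by Fubini's theorem. For almost every $x$ we have $x=h(y,f(x,y))$ for almost every $y$. So $\theta$ is injective on a Borel set of full measure, and $\theta(X)\equiv X$.

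Apply this to the triples
\begin{gather*}
(Y_2,Y_3,Y_{23}),\quad (Y_1,Y_{23},Y_{123}),\quad (Y_1,Y_3,Y_{13}),\\
(Y_2,Y_{13},Y_{123}),\quad (Y_{12},Y_3,Y_{123}),
\end{gather*}
and call the resulting random elements $a,b,b',a',c$, in this order. Then $a\equiv a'\equiv Y_2$, $b\equiv b'\equiv Y_1$ and $c\equiv Y_{12}$. We have three ways of computing $Y_{123}$ from $Y_3$. Since $Y_3\perp(Y_1,Y_2,Y_{12})$, Fubini's theorem shows that
$$
c=ba=a'b'.
$$
By Lemma \ref{lem:coset}, $\xi=b_0^{-1}b$ and $\eta=aa_0^{-1}$ are independent Haar variables on a compact group $G$, and $\xi\eta=b_0^{-1}ca_0^{-1}\equiv Y_{12}$.

The equation $ba=a'b'$ gives Borel maps $p,q:G\to E$ with $xy=p(y)q(x)$ for almost all $(x,y)\in G^2$. Consequently
$$
(x'y)(x'y')^{-1}(xy')=xy
$$
for almost all $(x,y,x',y')\in G^4$, and by continuity for all of them. Taking $x'$ and $y'$ to be the identity shows that $G$ is abelian.
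\end{proof}

An \emph{additive specification} has as its unknowns a compact abelian group $G$ and finitely many $G$-valued random variables. It may contain the requirements of an ordinary specification, with sums of variables allowed as entries on both sides of $\preceq$. It may also require a variable to be Haar. A solution is \emph{non-trivial} if $G\neq\{0\}$.

\begin{lemma}\label{lem:additive}
From every additive specification one can compute an ordinary specification such that either both or neither have a non-trivial solution.
\end{lemma}

\begin{proof}
Introduce a new variable for each sum and each partial sum that occurs, linked to its summands by a requirement of the form `$Z+Z'-Z''$ is constant'. Additive constants do not affect $\preceq$, so solvability is unchanged. It remains to express these requirements and the Haar property.

Replace each $G$-valued variable by an ordinary variable $Q$, and keep the requirements $\perp$ and $\preceq$ among them. Add a frame which is independent of the tuple of all the $Q$'s, and let $Y_1$ be the first variable. For each $Q$ add three variables $V_1,V_2,V_{12}$ and require
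\begin{equation}\label{eq:pad}
\begin{gathered}
V_J\perp Q \ \text{ and } \ (V_J,Q)\equiv(Y_J,Q) \quad \text{for } J=1,2,12,\\
V_{12}\preceq(V_1,Y_2),\qquad V_{12}\preceq(Y_1,V_2),\qquad Q\preceq(V_1,Y_1).
\end{gathered}
\end{equation}
By Proposition \ref{prop:frame}, in any solution we may assume that $Y_1,Y_2$ are Haar on a compact abelian group $G$ and that $Y_{12}=Y_1+Y_2$. We claim that (\ref{eq:pad}) holds if and only if there is a $G$-valued variable $Z\equiv Q$ with
\begin{equation}\label{eq:label}
V_J\equiv Y_J+Z \quad \text{for } J=1,2,12.
\end{equation}

The `if' part is immediate. For the converse, write $Y_1=f(V_1,Q)$ and $Y_{12}=g(V_{12},Q)$. The variables $V_1,Y_2,Q$ are independent and $V_{12}\preceq(V_1,Y_2)$, so $Q\perp(V_1,Y_2,V_{12})$. The identity $f(V_1,Q)+Y_2=g(V_{12},Q)$ therefore remains true when $Q$ is replaced by a suitable constant $q$. Put
$$
Z=f(V_1,q)-Y_1=g(V_{12},q)-Y_{12}.
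$$
Then $Z\preceq(Y_1,Q)$ and $Z\preceq(Y_{12},Q)$. As $Y_1\perp(Y_{12},Q)$, rule (\ref{eq:cancel}) gives $Z\preceq Q$. For $J=1,12$ we now have
$$
Y_J+Z\preceq V_J\preceq(Y_J+Z,Q), \qquad Q\perp V_J,
$$
and hence $V_J\equiv Y_J+Z$. By symmetry there is $\widetilde Z\preceq Q$ with $V_J\equiv Y_J+\widetilde Z$ for $J=2,12$. The difference $Z-\widetilde Z$ is a function of $V_{12}$ and also of $Q$, so it is constant. This proves (\ref{eq:label}). Finally, $Q\preceq(V_1,Y_1)\equiv(Z,Y_1)$ and (\ref{eq:cancel}) give $Q\preceq Z$, which completes the proof of the claim.

Given (\ref{eq:label}), the variable $Z$ is Haar if and only if $V_1\perp Y_1$. For three variables $Z,Z',Z''$, not necessarily distinct, with the associated variables $V_J,V'_J,V''_J$, we have
$$
Z+Z'-Z'' \text{ is constant} \quad\Longleftrightarrow\quad V''_{12}\preceq(V_1,V'_2).
$$
Indeed, the right-hand side says that $Z+Z'-Z''$ is a function of $(Y_1+Z,Y_2+Z')$, and this pair is independent of $(Z,Z',Z'')$. We use these two equivalences to translate the remaining requirements.

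Every solution of the resulting ordinary specification yields a solution of the additive one, and $G\neq\{0\}$ precisely if $Y_1$ is not constant. Conversely, a solution of the additive specification is extended by taking an independent frame of Haar variables and their sums, and setting $V_J=Y_J+Z$.
\end{proof}

The first part of the next lemma is the standard solution of Pexider's equation for measurable maps. The second part allows an endomorphism to be evaluated at further arguments.

\begin{lemma}\label{lem:pexider}
Let $G$ be a compact abelian group.
\begin{enumerate}[(a)]
\item Let $X,Y$ be independent and Haar on $G$, and let $f,g$ be Borel maps from $G$ to an abelian Polish group $E$. If $f(X)+g(Y)\preceq X+Y$, then there is a continuous homomorphism $\alpha:G\to E$ such that $f(X)-\alpha X$ and $g(Y)-\alpha Y$ are constant.
\item Let $W,W',F$ be $G$-valued, let $P$ be any random variable, and let $Z$ be Haar on $G$ with $Z\perp(P,W,W')$. Let $\alpha_p$ be endomorphisms of $G$ such that $(p,z)\mapsto\alpha_pz$ is Borel and $F-\alpha_PZ\preceq P$. Then
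$$
W'+F\preceq(P,W+Z) \quad\Longleftrightarrow\quad W'-\alpha_PW\preceq P.
$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For each $t\in G$ the hypothesis gives
$$
f(x+t)-f(x)=g(y+t)-g(y)
$$
for almost all $(x,y)$. Both sides are thus almost everywhere equal to a constant $\alpha(t)$, and $\alpha$ is additive. By Lusin's theorem, $f(\cdot+t)\to f$ in measure as $t\to0$, so $\alpha$ is continuous. The maps $f-\alpha$ and $g-\alpha$ are invariant under every translation up to null sets. By Fubini's theorem they are almost everywhere constant.

(b) Put $D=W'-\alpha_PW$. Since $W'+F=D+\alpha_P(W+Z)+(F-\alpha_PZ)$, the left-hand condition means $D\preceq(P,W+Z)$. As $W+Z\perp(D,P)$, the assertion follows from (\ref{eq:cancel}).
\end{proof}

We now come to the central step. Consider the additive specification in the variables $X_1,X_2,X_3$ and $M_{12},M_{13},M_{23}$, where $M_{ji}$ stands for $M_{ij}$. It requires that $X_1,X_2,X_3$ be independent and Haar, that $X_1+X_1\preceq\emptyset$, and that
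\begin{align}
M_{ij}\preceq(X_i,X_j),\qquad M_{ij}+M_{il}&\preceq(X_i,X_j+X_l) \quad \text{for } \{i,j,l\}=[3], \label{eq:M1}\\
M_{12}+M_{13}+M_{23}+X_1&\preceq(X_1+X_2,X_1+X_3), \label{eq:M2}\\
M_{12}+M_{13}&\preceq(X_1,M_{12}+X_3). \label{eq:M3}
\end{align}
We denote it by $\mathcal{M}$. If $S$ is a countable (possibly finite) set and $G=\F^S$ with coordinatewise operations, then $M_{ij}=X_iX_j$ is a solution. Here the left-hand sides of (\ref{eq:M2}) and (\ref{eq:M3}) equal $(X_1+X_2)(X_1+X_3)$ and $X_1(M_{12}+X_3)$, respectively. Up to affine terms there are no other solutions.

\begin{proposition}\label{prop:boole}
In every solution of $\mathcal{M}$, the topological group $G$ can be identified with $\F^S$, for a countable set $S$, in such a way that
\begin{equation}\label{eq:form}
M_{ij}=X_iX_j+\kappa_iX_j+\kappa_jX_i+c_{ij}
\end{equation}
for continuous endomorphisms $\kappa_1,\kappa_2,\kappa_3$ of $G$ and constants $c_{ij}\in G$.
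\end{proposition}

\begin{proof}
Since $X_1+X_1$ is constant, $x+x=0$ for all $x\in G$. Write $M_{ij}=m_{ij}(X_i,X_j)$, where $m_{ji}(y,x)=m_{ij}(x,y)$. Condition on $X_i=x$ in (\ref{eq:M1}) and apply Lemma \ref{lem:pexider}(a). For almost every $x$, the maps $m_{ij}(x,\cdot)$ and $m_{il}(x,\cdot)$ agree almost everywhere with continuous affine maps, and these have the same linear part.

Let $E$ be the group of continuous affine maps $G\to G$ under pointwise addition. It is Polish in the topology of uniform convergence, and it injects continuously into the Polish group of measurable maps $G\to G$ with convergence in measure. By the previous paragraph, with $i$ and $j$ exchanged, and by the Lusin--Souslin theorem, $m_{ij}(\cdot,X_j)$ is a random element of $E$. Now (\ref{eq:M1}) says that
$$
m_{ij}(\cdot,X_j)+m_{il}(\cdot,X_l)\preceq X_j+X_l.
$$
Lemma \ref{lem:pexider}(a), applied with target $E$, shows that $m_{ij}$ has a jointly continuous version which is affine in each argument. Thus
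$$
m_{ij}(x,y)=B_{ij}(x,y)+\kappa_{ij}y+\kappa_{ji}x+c_{ij},
$$
with continuous endomorphisms $\kappa_{ij}$ and continuous biadditive maps $B_{ij}$ satisfying $B_{ji}(y,x)=B_{ij}(x,y)$.

The equality of linear parts found above reads $B_{ij}(x,\cdot)+\kappa_{ij}=B_{il}(x,\cdot)+\kappa_{il}$, and by continuity it holds for all $x$. Hence $\kappa_i:=\kappa_{ij}$ and $B_i:=B_{ij}$ do not depend on $j$. Any two of $B_1,B_2,B_3$ are transposes of each other, so all three coincide and are symmetric. Writing $xy$ for $B_1(x,y)$, we obtain (\ref{eq:form}). It remains to identify this product.

Up to a constant, the left-hand side of (\ref{eq:M2}) equals
\begin{multline*}
X_1X_1+X_1+(X_1+X_2)(X_1+X_3)\\
+\kappa_1(X_2+X_3)+\kappa_2(X_1+X_3)+\kappa_3(X_1+X_2).
\end{multline*}
All terms except the first two are functions of $(X_1+X_2,X_1+X_3)$. So $X_1X_1+X_1$ is a function of this pair as well. Since the pair is independent of $X_1$, the variable $X_1X_1+X_1$ is constant. Continuity and evaluation at $0$ give $xx=x$ for all $x\in G$.

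Next put $\alpha_xy=xy+\kappa_1y$. For $j=2,3$ we have $M_{1j}-\alpha_{X_1}X_j\preceq X_1$. Apply Lemma \ref{lem:pexider}(b) to (\ref{eq:M3}), with $P=X_1$, $Z=X_3$, $F=M_{13}$ and $W=W'=M_{12}$. It gives $M_{12}-\alpha_{X_1}M_{12}\preceq X_1$, and hence
$$
(\alpha_{X_1}-\alpha_{X_1}^2)X_2\preceq X_1.
$$
Therefore $\alpha_x^2=\alpha_x$ for almost every $x$, and by continuity for every $x$. Add these identities for the four indices $0,x,y,x+y$. All terms involving $\kappa_1$ cancel, and what remains is $x(yz)=y(xz)$ for all $z\in G$. Together with commutativity this yields $x(yz)=x(zy)=z(xy)=(xy)z$. So $G$ is a compact Boolean ring, a priori without a unit.

The structure of such rings is classical, and we recall the argument. The dual group of $G$ is the countable vector space $\Gamma$ of continuous homomorphisms $G\to\F$. Let $S$ be the set of its non-zero multiplicative elements. For $\gamma\in\Gamma$ the set
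$$
I=\{x\in G:\gamma(xy)=0 \text{ for all } y\in G\}
$$
is an ideal. It is open because $G$ is compact, and it lies in the kernel of $\gamma$ because $xx=x$. The quotient $G/I$ is a finite Boolean ring, hence isomorphic to some $\F^m$, so $\gamma$ is a sum of elements of $S$. By Dedekind's lemma, $S$ is linearly independent. Thus $S$ is a basis of $\Gamma$, and by Pontryagin duality $x\mapsto(s(x))_{s\in S}$ is an isomorphism of topological rings from $G$ onto $\F^S$.
\end{proof}

An \emph{operator system} consists of finitely many symbols, some of which are marked, and finitely many polynomial equations over $\F$ in these non-commuting symbols. A solution consists of a non-empty countable set $S$ and, for each symbol, a continuous linear operator on $\F^S$. The operators have to satisfy the equations, where products are compositions and $1$ is the identity. Every marked operator $\alpha$ has to be multiplicative, that is, $\alpha(xy)=(\alpha x)(\alpha y)$.

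\begin{lemma}\label{lem:operators}
From every operator system one can compute an additive specification which has a non-trivial solution if and only if the operator system has a solution.
\end{lemma}

\begin{proof}
Start with $\mathcal{M}$, so that in every solution $G=\F^S$ and (\ref{eq:form}) holds. For each symbol $\alpha$ add variables $\alpha[X_1]$ and $\alpha[X_3]$ with
$$
\alpha[X_1]\preceq X_1,\qquad \alpha[X_3]\preceq X_3,\qquad \alpha[X_1]+\alpha[X_3]\preceq X_1+X_3.
$$
By Lemma \ref{lem:pexider}(a) there is a continuous linear operator, again denoted by $\alpha$, such that these variables equal $\alpha X_1$ and $\alpha X_3$ up to constants. If $W\preceq(X_1,X_2)$ is a variable that is already present, we may add a variable $\alpha[W]$ with
$$
\alpha[W]\preceq(X_1,X_2),\qquad \alpha[W]+\alpha[X_3]\preceq W+X_3.
$$
By Lemma \ref{lem:pexider}(b) with constant $P$, this says precisely that $\alpha[W]-\alpha W$ is constant. Iterating, we can represent $\phi X_1$ up to a constant, for any polynomial $\phi$ in the operators, by a sum of variables. The equation $\phi=0$ is expressed by requiring this sum to be constant, because a continuous linear operator which is almost everywhere constant vanishes.

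For each marked symbol $\alpha$ add $\alpha[X_2]$ and $\alpha[M_{12}]$ as above, and a further variable $L$ with
\begin{equation}\label{eq:mult}
\begin{gathered}
L\preceq(X_1,X_3),\qquad L+M_{23}\preceq(X_3,\alpha[X_1]+X_2),\\
\alpha[M_{12}]+L\preceq(X_1,\alpha[X_2]+X_3).
\end{gathered}
\end{equation}
We show that this forces $\alpha$ to be multiplicative. Apply Lemma \ref{lem:pexider}(b) to the first line, with $P=X_3$, $Z=X_2$ and $F=M_{23}$. It gives
$$
L=(\alpha X_1)X_3+\kappa_3\alpha X_1+c(X_3)
$$
for a Borel map $c$. Put $D(x,y)=\alpha(xy)+(\alpha x)(\alpha y)$. In the second line of (\ref{eq:mult}), subtract $(\alpha X_1)(\alpha X_2+X_3)$ and the terms depending only on $X_1$ from the left-hand side. We obtain
$$
D(X_1,X_2)+\alpha\kappa_1X_2+c(X_3)\preceq(X_1,\alpha X_2+X_3).
$$
Hence $D(x,X_2)+\alpha\kappa_1X_2+c(X_3)\preceq\alpha X_2+X_3$ for all $x$ in a set of full Haar measure. Every $z\in G$ is the sum of two points of this set, so $D(z,X_2)\preceq\alpha X_2+X_3$. The right-hand side is independent of $X_2$. Thus $D(z,X_2)$ is constant for every $z$, and $D=0$.

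A non-trivial solution of the additive specification therefore yields a solution of the operator system. Conversely, given a solution of the operator system, take independent Haar variables $X_1,X_2,X_3$ on $\F^S$ and put $M_{ij}=X_iX_j$, $\alpha[W]=\alpha W$ and $L=(\alpha X_1)X_3$. All requirements are then satisfied.
\end{proof}

The equations of an operator system hold at every point of $\F^S$, that is, for every subset of $S$. We use this to express recurrence.

\begin{lemma}\label{lem:domino}
From every instance $(T,H,V,t_0)$ of the recurring domino problem one can compute an operator system which has a solution if and only if a recurring tiling exists.
\end{lemma}

\begin{proof}
Take marked symbols $u,v,r,r'$ and $e_t,e_t'$ for $t\in T$, and unmarked symbols $u',v',p,q,n$. Abbreviate $w=re'_{t_0}u$, and impose
\begin{gather}
r+r'=1,\qquad e_t+e'_t=1,\qquad \sum_{t\in T}e_t=1,\qquad e_te_{t'}=0 \ \text{ for } t\neq t', \label{eq:T1}\\
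uu'=1,\qquad vv'=1,\qquad uv=vu, \label{eq:T2}\\
e_tue_{t'}=0 \ \text{ for } (t,t')\notin H,\qquad e_tve_{t'}=0 \ \text{ for } (t,t')\notin V, \label{eq:T3}\\
prq=1,\qquad rur'=0,\qquad n(1+w)=1. \label{eq:T4}
\end{gather}

Suppose that this system has a solution. A continuous linear functional on $\F^S$ is a sum of finitely many distinct coordinates, and it is multiplicative only if there is at most one summand. For a marked operator $\alpha$ and $s\in S$, the functional $x\mapsto(\alpha x)(s)$ is therefore zero or a coordinate. By (\ref{eq:T1}), $r$ and $e_t$ act as multiplication by the indicators of sets $R$ and $S_t$, and the sets $S_t$ partition $S$. By (\ref{eq:T2}), $u$ and $v$ are surjective and commute. So there are commuting maps $\hat u,\hat v:S\to S$ with $ux=x\circ\hat u$ and $vx=x\circ\hat v$.

The first two equations in (\ref{eq:T4}) give $R\neq\emptyset$ and $\hat u(R)\subseteq R$. Fix $s_0\in R$, and let $\tau(i,j)$ be the element $t\in T$ with $\hat u^i\hat v^j(s_0)\in S_t$. By (\ref{eq:T3}), $\tau$ respects $H$ and $V$. Let $x\in\F^S$ be the indicator of
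$$
\{s\in S:\hat u^m(s)\in R\setminus S_{t_0} \text{ for all } m\in\N\}.
$$
Then $wx=x$, so $x=n(1+w)x=0$. All points $\hat u^i(s_0)$ lie in $R$, and it follows that infinitely many of them lie in $S_{t_0}$. Thus $\tau$ is a recurring tiling.

Conversely, let $\tau$ be a recurring tiling. Put $S=\N^2$, $R=\N\times\{0\}$ and $S_t=\tau^{-1}(t)$. Let $\hat u,\hat v$ be the unit shifts in the first and second coordinate, and define the marked operators accordingly. For an injective map $\beta:S\to S$, the operator $x\mapsto x\circ\beta$ has a continuous linear right inverse, which sends $x$ to $x\circ\beta^{-1}$ extended by zero. This provides $u'$ and $v'$. Applied to a bijection $\beta:S\to R$, it also provides $p$ and $q$. Finally, recurrence implies that for each $s\in S$ the functional $x\mapsto(w^mx)(s)$ vanishes for all large $m$. Hence $n=\sum_{m\geq0}w^m$ is a well-defined continuous linear operator, and $n(1+w)=1$. The remaining equations hold by construction.
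\end{proof}

The last lemma passes from specifications to copulas and to implications. It has to remove constant variables, and to express complete dependence by conditional independence statements with disjoint index sets.

\begin{lemma}\label{lem:copula}
From every specification $\mathcal{S}$ one can compute a reduced specification $\mathcal{S}^*$ and an implication $\mathcal{I}$ such that the following are equivalent:
\begin{enumerate}[(i)]
\item $\mathcal{S}$ has a non-trivial solution;
\item $\mathcal{S}^*\in\COP$;
\item $\mathcal{I}$ fails for some copula;
\item $\mathcal{I}\notin\IMP$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_1,\ldots,X_d$ be the variables of $\mathcal{S}$, and discard all requirements in which the left-hand tuple is empty. Add variables $X_0$ and $\mathbf{N}=(N_1,\ldots,N_d)$, and require
$$
X_0\preceq X_1,\qquad X_0\perp\mathbf{N},\qquad N_j\preceq X_j \ \text{ for } j\in[d].
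$$
Replace each requirement $\bX_I\perp\bX_J$ of $\mathcal{S}$ with $J\neq\emptyset$ by $\bX_I\perp(\bX_J,\mathbf{N}_{[d]\setminus I})$, and drop those with $J=\emptyset$. Replace each requirement $\bX_I\preceq\bX_J$ of $\mathcal{S}$ by $\bX_I\preceq(\bX_J,\mathbf{N})$. All tuples are now non-empty. A pair $(X,Y)$ can be replaced by a new variable $Z$ with $X\preceq Z$, $Y\preceq Z$ and $Z\preceq(X,Y)$. Doing this repeatedly yields a reduced specification $\mathcal{S}^*$.

To define $\mathcal{I}$, enumerate the variables of $\mathcal{S}^*$ as $X_0,X_1,\ldots,X_m$ and add variables $X'_0,\ldots,X'_m$. Let $\mathbf{R}_j$ be the tuple of all variables other than $X_j$ and $X'_j$. The premises are
$$
X_j\perp\mathbf{R}_j\mid X'_j \quad\text{and}\quad X'_j\perp\mathbf{R}_j\mid X_j \qquad (0\leq j\leq m),
$$
the independence requirements of $\mathcal{S}^*$, and $X_l\perp X'_l\mid\bX_J$ for each requirement $X_l\preceq\bX_J$ of $\mathcal{S}^*$. The conclusion is $X_0\perp\mathbf{R}_0$.

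(i)$\Rightarrow$(ii). Given a non-trivial solution, let $N_1,\ldots,N_d$ be independent uniform variables, independent of it. Put $X_0=X_1$, and then replace $X_j$ by $(X_j,N_j)$ for $j\in[d]$. This gives a solution of $\mathcal{S}^*$ in which no variable is constant. Take countably many independent copies of the whole solution, and replace each variable by the sequence of its copies. The requirements persist, and every variable now has an atomless distribution. Each is therefore equivalent, in the sense of $\equiv$, to a variable uniform on $[0,1]$.

(ii)$\Rightarrow$(iii). Put $X'_j=X_j$. The premises hold. The conclusion fails, since $X_0\preceq X_1$ and $X_0$ is not constant.

(iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(i). Take a counterexample to $\mathcal{I}$. Let $W_j$ be a variable generating, modulo null sets, the intersection of the completed $\sigma$-algebras of $X_j$ and $X'_j$. For bounded Borel $f$, the premises show that $\mathbb{E}(f(\mathbf{R}_j)\mid X_j,X'_j)$ is a function of $X_j$ and also of $X'_j$, hence of $W_j$. Therefore
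\begin{equation}\label{eq:common}
X_j\perp\mathbf{R}_j\mid W_j.
\end{equation}
As the conclusion fails, $W_0$ is not constant.

The variables $W_j\preceq X_j$ inherit the independence requirements of $\mathcal{S}^*$. A premise $X_l\perp X'_l\mid\bX_J$ gives $W_l\perp W_l\mid\bX_J$, that is, $W_l\preceq\bX_J$. Suppose that $W_l\preceq(X_j,Y)$ with $(W_l,Y)\preceq\mathbf{R}_j$. By (\ref{eq:common}),
$$
f(W_l)=\mathbb{E}(f(W_l)\mid X_j,Y)=\mathbb{E}(f(W_l)\mid W_j,Y)
$$
for all bounded Borel $f$, so $W_l\preceq(W_j,Y)$. Replacing the coordinates of $\bX_J$ one at a time, we get $W_l\preceq\mathbf{W}_J$. Thus $\mathcal{S}^*$ has a solution in which $X_0$ is not constant.

In this solution, condition on $\mathbf{N}$. Since $\mathbf{N}_I\preceq\bX_I$, the relation $\bX_I\perp(\bX_J,\mathbf{N}_{[d]\setminus I})$ implies $\bX_I\perp\bX_J\mid\mathbf{N}$. Hence almost every conditional distribution of $(X_1,\ldots,X_d)$ given $\mathbf{N}$ solves $\mathcal{S}$. Almost every one is non-trivial, because $X_0\preceq X_1$ and $X_0\perp\mathbf{N}$.
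\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
The set $\COP$ is $\Sigma^1_1$-complete and the set $\IMP$ is $\Pi^1_1$-complete. The set of implications which hold for all copulas is $\Pi^1_1$-complete as well.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{lem:domino}, \ref{lem:operators}, \ref{lem:additive} and \ref{lem:copula}, in this order, to an instance of the recurring domino problem. We obtain a reduced specification $\mathcal{S}^*$ and an implication $\mathcal{I}$ such that each of the conditions (ii), (iii) and (iv) in Lemma \ref{lem:copula} is equivalent to the existence of a recurring tiling. By Harel's theorem, it only remains to show that the three sets belong to the stated classes.

After a Borel isomorphism we may assume that all variables take values in $\{0,1\}^{\N}$. For copulas we use binary expansions. A joint distribution is then coded by its countably many cylinder probabilities. Being such a code is an arithmetical condition, and so is uniformity of the coordinates. Let $\mathcal{P}_n$ be the finite partition generated by the first $n$ digits of the variables in $\bX_L$. By martingale convergence, $\bX_I\perp\bX_J\mid\bX_L$ holds if and only if
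$$
\lim_{n\to\infty}\ \sum_{C\in\mathcal{P}_n,\ \PP(C)>0}\Big|\PP(B\cap B'\cap C)-\frac{\PP(B\cap C)\,\PP(B'\cap C)}{\PP(C)}\Big|=0
$$
for all cylinder events $B$ of $\bX_I$ and $B'$ of $\bX_J$. This condition is arithmetical in the code. It does not require $I,J,L$ to be disjoint, so it also covers $\bX_I\preceq\bX_L$, which is equivalent to $\bX_I\perp\bX_I\mid\bX_L$. The existence of a solution, or of a counterexample, is therefore a $\Sigma^1_1$ condition, whether or not we restrict to copulas.
\end{proof}

Call a copula \emph{computable} if an algorithm approximates its values at rational points to any prescribed precision. Call it \emph{hyperarithmetical} if this can be done with a hyperarithmetical set as an oracle.

\begin{corollary}\label{cor:main}
\leavevmode
\begin{enumerate}[(a)]
\item Neither $\COP$ nor $\IMP$ is arithmetical. In particular, neither these sets nor their complements can be enumerated by an algorithm, even with an oracle for the implication problem for finitely-valued variables.
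\item There is a reduced specification which is solved by a copula, but by no hyperarithmetical copula, and hence by no computable one.
\end{enumerate}
\end{corollary}

\begin{proof}
The finitely-valued problem is arithmetical \cite{AKNS}, and every set that can be enumerated with an arithmetical oracle is arithmetical. So (a) follows from Theorem \ref{thm:main}.

For (b) we use Kleene's theorem on restricted quantification \cite[4D.3]{Mos}: if $\varphi$ is arithmetical, then the set of all $n$ such that $\varphi(n,z)$ holds for some hyperarithmetical $z$ is $\Pi^1_1$. The cylinder probabilities of a copula are finite signed sums of its values at dyadic points. Conversely, they determine all its values effectively, by Lipschitz continuity. Hence the reduced specifications solved by a hyperarithmetical copula form a $\Pi^1_1$ subset of $\COP$. Since $\COP$ is not $\Pi^1_1$, the inclusion is strict.
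\end{proof}

\begin{example}\label{ex:four}
Addition modulo one already separates the general implication problem from the finitely-valued one. For finitely-valued variables, expanding the mutual informations into entropies shows that
\begin{multline*}
I(X_1;X_2)+I(X_3;X_4)+I(X_1;X_3\mid X_2,X_4)+I(X_2;X_4\mid X_1,X_3)\\
=I(X_1;X_3)+I(X_2;X_4)+I(X_1;X_2\mid X_3,X_4)+I(X_3;X_4\mid X_1,X_2).
\end{multline*}
If the four terms on the left vanish, it follows that $X_1\perp X_2\mid(X_3,X_4)$. This way of deriving rules is due to Studen\'y, see \cite{Stu05}.

Now let $X_1,X_2$ be independent and uniform on $[0,1]$, and put $X_3=X_1+X_2$ and $X_4=X_1-X_2$, both modulo $1$. The four variables are pairwise independent, and each of the pairs $(X_1,X_3)$ and $(X_2,X_4)$ determines all of them. So the four premises hold. Given $(X_3,X_4)$, however, $(X_1,X_2)$ is uniformly distributed on two points which differ by $(\frac12,\frac12)$ modulo $1$, and the conclusion fails.
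\end{example}

\begin{remark}
Trivariate marginals are indispensable in the first assertion of Theorem \ref{thm:main}. Suppose that a reduced specification contains only requirements $X_i\perp X_j$ and $X_l\preceq X_i$. Let $B_i$ consist of $i$ and all $l$ for which a chain of requirements gives $X_l\preceq X_i$. If a copula solves the specification, then $B_i\cap B_j=\emptyset$ whenever $X_i\perp X_j$ is required. Conversely, under this condition we may take $X_i\equiv(U_l)_{l\in B_i}$ with independent uniform variables $U_l$. The bivariate problem is thus decidable in polynomial time.

The distributions constructed in the proof of Theorem \ref{thm:main} are singular. We make no claim about the implication problem restricted to distributions with a density.
\end{remark}

\end{document}
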